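# Beyond the Chebyshev Bound: Optimal Rates for Alternating GDA with Anderson Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Zhao, Xi, Ho and Saad combined gradient descent ascent (GDA) with Anderson Mixing and bounded its convergence on bilinear games by a Chebyshev polynomial. With its degree corrected, that bound is still the best known, and it is optimal for simultaneous methods. We show that alternating GDA with mixing beats it. Let $\kappa$ be the condition number and $\rho=(\kappa-1)/(\kappa+1)$. On bilinear games, tossing one coin for the first move lowers the mean squared error factor after $p$ rounds from $(4+o(1))\rho^p$ to $(2+o(1))\rho^p$. No gradient algorithm improves the constant $2$, and no deterministic one improves the constant $4$. On strongly-convex-strongly-concave quadratic games, a constant step size and no coin give the factor $O(\kappa\rho^{2p-1})$ for large $p$. This doubles the exponent of the Chebyshev bound, and the new exponent is optimal.

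## 1 Introduction

Bilinear games are the basic test for minimax algorithms, because plain GDA cycles or diverges on them. He et al. (2022) proposed GDA-AM, which extrapolates from a table of past GDA iterates. Put

$$\tau_p=T_p\Big(1+\frac{2}{\kappa^2-1}\Big)=\frac{\rho^{-p}+\rho^{p}}2,$$

where $T_p$ is the Chebyshev polynomial and $\kappa$ is the condition number of the payoff matrix. Their main result (Theorem 4.1 there) states that a cycle with table size $p$ multiplies the squared distance to equilibrium by at most $\tau_p^{-2}$.

That statement needs a correction. Its proof passes from singular values to their squares without halving the degree of the polynomial. For even $p$, the argument supports the factor

$$\tau_{p/2}^{-2}=\frac{2}{1+\tau_p}\sim4\rho^p. \tag{1}$$

We call (1) the *Chebyshev bound*. Shugart & Altschuler (2025a) attain it on bilinear and quadratic games, and it is exactly optimal for methods that evaluate both partial gradients at the same point. For alternating methods, the lower bound of Ibrahim et al. (2020) is only $\rho^{2p+2}$. This leaves a question: *can alternation and mixing beat the Chebyshev bound, and by how much?*

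**Our contributions:** On bilinear games, we give a version of alternating GDA-AM with factor $(1+o(1))/\tau_p$ in expectation. For large $p$ this is half of (1). For fixed $p$ and large $\kappa$, it doubles the progress per cycle.

We prove that every randomized algorithm has factor at least $1/\tau_p$, and that every deterministic algorithm has factor at least (1). So our improvement is asymptotically the largest possible, and the factor $\tau_p^{-2}$ cannot be attained on bilinear games.

We then treat the bilinear-quadratic games that He et al. also consider. Here alternating GDA-AM does attain the exponent of $\tau_p^{-2}$. At high accuracy it needs half as many rounds as the best simultaneous method.

## 2 Preliminaries and background

### 2.1 Minimax optimization

We consider $\min_x\max_y f(x,y)$ with

$$f(x,y)=x^TAy+\tfrac12x^TBx-\tfrac12y^TCy+\mathbf b^Tx+\mathbf c^Ty,\qquad H=\begin{bmatrix}B&A\\A^T&-C\end{bmatrix},$$

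where $B$ and $C$ are symmetric. Fix $0<\mu<L$ and let $\kappa=L/\mu$.

**Definition 1.** The *bilinear games* $\mathcal B(\mu,L)$ have $B=C=0$ and a square $A$ with singular values in $[\mu,L]$. The *bilinear-quadratic games* $\mathcal Q(\mu,L)$ have $B,C\succeq\mu I$ and $\|H\|\le L$, with $A$ of any shape and rank.

Each such game has a unique equilibrium $w^*=(x^*,y^*)$.

**Definition 2.** A *$p$-round algorithm* knows $\mu$, $L$, the dimensions and a starting point $w_0$. It makes $2p$ adaptive calls, each returning $\nabla_xf$ or $\nabla_yf$ at a point of its choice, and outputs any point $\hat w$. It is *simultaneous* if the calls form $p$ evaluations of the full gradient.

Write $N_0=\|w_0-w^*\|$ and $N_p=\|\hat w-w^*\|$. The *factor* of an algorithm on a class is the supremum of $\mathbb EN_p^2/N_0^2$ over all dimensions, games and starting points. An alternating round and a simultaneous round both cost one product with each block of $H$.

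### 2.2 Anderson Mixing

Mixing replaces a table of iterates by an affine combination of them. Anderson (1965) chooses the weights that minimize the combined residual. For affine maps this is closely related to GMRES (Walker & Ni, 2011).

Mixing after every step stalls on skew-symmetric systems (Tang et al., 2024). We therefore mix once, at the end of a cycle, as in Scieur et al. (2016). We prove our bounds for precomputed weights and deduce bounds for least-squares weights.

## 3 Alternating GDA-AM with a random first move

Our method differs from alternating GDA-AM in three further ways. The step sizes may vary, each player has its own weights, and a coin decides who moves first.

> **Algorithm 1** (one cycle with table size $p$).
>
> **Input:** $(x_0,y_0)$, real step sizes $\alpha_t,\beta_t$, and weights with $\sum_{t=0}^pu_t=\sum_{t=0}^pv_t=1$.
>
> 1. Toss a fair coin. On tails, exchange the players: apply steps 2 and 3 to $\min_y\max_x(-f)$.
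> 2. For $t=1,\dots,p$, set
> $$x_t=x_{t-1}-\alpha_t\nabla_xf(x_{t-1},y_{t-1}),\qquad y_t=y_{t-1}+\beta_t\nabla_yf(x_t,y_{t-1}).$$
> 3. Return $\hat x=\sum_tu_tx_t$ and $\hat y=\sum_tv_ty_t$.

On a bilinear game, mixing can apply polynomials of degree $p/2$ in the squared singular values to the *middle* iterate. The first half of the cycle therefore acts as a free preconditioner. We give the two players polynomials that oscillate like a sine and a cosine, and use the preconditioner to equalize their amplitudes. The coin then averages $\sin^2$ and $\cos^2$ to $1/2$.

## 4 Convergence results

All proofs are in Appendix B.

### 4.1 Bilinear games

**Theorem 4.1** (Global convergence on bilinear games). *There is an absolute constant $M$ with the following property. Let $p\ge2$ be even and let*

$$\theta>\min\Big\{1+\frac{M\kappa\log p}{p},\ \ \frac{\tau_p+\tau_p^{-1}}2,\ \ \frac{2\tau_p}{1+\tau_p}\Big\}. \tag{2}$$

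*There are step sizes and weights, depending only on $p,\mu,L,\theta$, for which Algorithm 1 satisfies*

$$\mathbb EN_p^2\le\frac{\theta}{\tau_p}N_0^2,\qquad \mathbb E\|\nabla f(\hat w)\|^2\le\frac{\theta}{\tau_p}\|\nabla f(w_0)\|^2$$

*on every game in $\mathcal B(\mu,L)$ and from every starting point.*

**Remark 4.1.1.** Running $j$ cycles with independent coins gives the factor $(\theta/\tau_p)^j$. The gradient bound also holds for the Anderson weights, which minimize $\|\sum_tu_t\nabla_yf(w_t)\|$ and $\|\sum_tv_t\nabla_xf(w_t)\|$ and hence minimize $\|\nabla f(\hat w)\|$. Computing them takes two extra partial gradients.

**Theorem 4.2** (Optimality on bilinear games). *Let $p\ge1$. On $\mathcal B(\mu,L)$:*

*(a) every randomized $p$-round algorithm has factor at least $1/\tau_p$;*

*(b) every deterministic $p$-round algorithm has factor at least $2/(1+\tau_p)$;*

*(c) for even $p$, every randomized simultaneous $p$-round algorithm has factor at least $2/(1+\tau_p)$.*

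Part (c) is the classical Chebyshev argument. We include it to show that both alternation and randomness are needed.

### 4.2 Bilinear-quadratic games

**Theorem 4.3** (Global convergence on bilinear-quadratic games). *Let $p\ge1$. Run Algorithm 1 without the coin and with $\alpha_t=\beta_t=1/\mu$. There are explicit weights, depending only on $p$ and $\kappa$, such that on every game in $\mathcal Q(\mu,L)$,*

$$N_p^2\le\frac{4\kappa}{\tau_{2p-1}-1}\,N_0^2 .$$

*The ordinary Anderson weights $u=v$, which minimize $\|\sum_{t=0}^pu_t(w_{t+1}-w_t)\|$ and use one extra round, give $N_p\le4\kappa^{11/2}N_0/\tau_{p-1}$.*

**Remark 4.3.1.** At most $\kappa+1$ preliminary rounds replace the numerator $4\kappa$ by $4$.

**Theorem 4.4** (Optimality on bilinear-quadratic games). *On $\mathcal Q(\mu,L)$, every randomized $p$-round algorithm has factor at least $\rho^{2p}$. Every simultaneous one has factor at least $\rho^p$.*

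For linear-span methods, the first bound is essentially due to Ibrahim et al. (2020).

### 4.3 Discussion of obtained rates

The table compares factors for fixed $\kappa$ and even $p\to\infty$.

| Class | Best earlier upper bound known to us | Our upper bound | Lower bound, all algorithms |
|---|---|---|---|
| Bilinear | $\sim4\rho^p$ | $\sim2\rho^p$ | $\sim2\rho^p$ |
| Bilinear-quadratic | $\sim4\rho^p$ | $\sim8\kappa\rho^{2p-1}$ | $\rho^{2p}$ |

The earlier gap between the exponents $p$ and $2p$ thus closes at opposite ends for the two classes.

For fixed $p$ and $\kappa\to\infty$, the second term of (2) gives the factor $1-2p^2/\kappa^2+O(\kappa^{-4})$. This matches Theorem 4.2(a), whereas (1) equals $1-p^2/\kappa^2+O(\kappa^{-4})$.

On $\mathcal Q(\mu,L)$, Remark 4.3.1 and Theorem 4.4 show that the optimal number of rounds to reach $N_p\le\varepsilon N_0$ is

$$\frac{\log(1/\varepsilon)}{\log(1/\rho)}+O(\kappa).$$

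Simultaneous methods, including MINRES, need twice the leading term.

The results have limits. They assume exact arithmetic and knowledge of $\mu$ and $L$. The step sizes in Theorem 4.1 may be large or negative, and we make no claim about numerical stability. For $p$ comparable to $\kappa$, we determine the optimal randomized bilinear factor only within a factor of two.

## 5 Conclusion

Alternating GDA with mixing is faster in the worst case than every simultaneous method. On bilinear games the gain is asymptotically a factor of two in mean squared error, and it requires randomness. On bilinear-quadratic games the gain is a factor of two in the exponent, and it is deterministic. Neither gain can be increased.

## A Related work

Azizian et al. (2020) obtain the exponent in (1) for bilinear games. Shugart & Altschuler (2025a) attain (1) by GDA with signed step sizes. In (2025b) they show that this rate beats all Krylov methods that treat the players symmetrically on quadratic games. Their optimality statements count full gradient evaluations, so they agree with ours. Zhang et al. (2022), Lee et al. (2024) and Shugart et al. (2026) show that alternation speeds up particular methods, also on nonquadratic problems. They reach the order $O(\kappa\log(1/\varepsilon))$ without identifying the optimal constant.

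The preprint arXiv:2612.42935 uses one coin flip to beat a fixed-step lower bound in smooth convex minimization. Our separation holds against all deterministic adaptive algorithms.

The self-adjoint structure behind Theorem 4.3 is that of Bramble & Pasciak (1988), and it is related to the lifting of Thekumparampil et al. (2022). For $B=C=\mu I$, the rate follows classically from the Schur complement. The step we add is the sharp estimate of Lemma B.6, which gives the same rate for all $B$ and $C$ without inverting them.

The other proofs also use classical tools. The polynomials in B.2 are of Bernstein–Szegő type, and the determinant-one completion there follows the idea of Whitehead's lemma. Lemma B.3 is a Stieltjes continued fraction expansion, and Lemma B.5 is a McMillan degree bound. Resisting rotations go back to Nemirovsky (1992). Lemma B.4 is a random rotation argument in the spirit of Chewi et al. (2023). See Dereziński et al. (2026) and Shamir (2026) for randomized lower bounds for a single linear system.

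## B Theoretical results

Throughout, $\lambda=\sigma^2$ and

$$\xi(\lambda)=\frac{L^2+\mu^2-2\lambda}{L^2-\mu^2}.$$

Thus $\xi$ maps $[\mu^2,L^2]$ onto $[-1,1]$, and $\tau_j=T_j(\xi(0))$.

### B.1 What mixing can compute

Consider a bilinear game. Move $w^*$ to the origin and use the singular vectors of $A$ as coordinates. On heads, the pair of coordinates with singular value $\sigma$ obeys

$$x_t=x_{t-1}-\alpha_t\sigma y_{t-1},\qquad y_t=y_{t-1}+\beta_t\sigma x_t. \tag{3}$$

Hence $(x_t,y_t)^T=U_t(\sigma)(x_0,y_0)^T$ and $(\hat x,\hat y)^T=R(\sigma)(x_0,y_0)^T$ for polynomial matrices $U_t$ and $R$. By induction,

$$U_t=\begin{bmatrix}a_t(\lambda)&\sigma b_t(\lambda)\\ \sigma c_t(\lambda)&d_t(\lambda)\end{bmatrix},\qquad\det U_t=1,\qquad U_t(0)=I.$$

For nonzero step sizes and $t\ge1$, the polynomial $d_t$ has degree $t$, and $a_t,b_t,c_t$ have degree $t-1$.

**Lemma B.1.** *Both inequalities of Theorem 4.1 hold with $\theta/\tau_p$ replaced by $\max_{\sigma\in[\mu,L]}\frac12\|R(\sigma)\|_F^2$.*

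*Proof.* On tails, the pair $(y_t,-x_t)$ obeys (3). The vectors $(x_0,y_0)$ and $(y_0,-x_0)$ are orthogonal and have equal length. So

$$\mathbb E(\hat x^2+\hat y^2)=\tfrac12\|R(\sigma)\|_F^2\,(x_0^2+y_0^2).$$

Sum over the singular values, with weight $1$ for the distance and weight $\sigma^2$ for the gradient. ∎

**Lemma B.2.** *Let $p=2m$ and let all step sizes be nonzero. Let $P,Q$ be real polynomials of degree at most $m$ with $P(0)=Q(0)=1$. Then some weights give $R=\operatorname{diag}(P(\lambda),Q(\lambda))\,U_m$.*

*Proof.* For $1\le t\le p-1$, equation (3) gives

$$\lambda x_t=\frac1{\beta_t}\Big(\frac{x_t-x_{t+1}}{\alpha_{t+1}}-\frac{x_{t-1}-x_t}{\alpha_t}\Big),\qquad 
\lambda y_t=\frac1{\alpha_{t+1}}\Big(\frac{y_t-y_{t-1}}{\beta_t}-\frac{y_{t+1}-y_t}{\beta_{t+1}}\Big).$$

By induction on $j=1,\dots,m$, the quantity $\lambda^jx_m$ is a combination of $x_{m-j},\dots,x_{m+j}$ whose coefficients sum to zero and depend only on the step sizes. So $P(\lambda)x_m$ is an affine combination of $x_0,\dots,x_p$. The same argument applies to $Q(\lambda)y_m$. ∎

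**Lemma B.3.** *Let $a,b,c,d$ be real polynomials with $ad-\lambda bc=1$ and $d(0)=1$. Suppose that $\deg d=j$ with $1\le j\le m$, and that $a,b,c$ have degree less than $j$. Then $\begin{bmatrix}a&\sigma b\\\sigma c&d\end{bmatrix}$ is a coefficientwise limit of matrices $U_m$ with nonzero step sizes.*

*Proof.* Rounds whose step sizes tend to zero contribute the identity in the limit, so we may assume $m=j$. The second column of $U_t$ satisfies

$$d_{t-1}=d_t-\beta_t\lambda b_t,\qquad b_{t-1}=b_t+\alpha_td_{t-1}.$$

Start from any pair $(b',d')$ with $\deg b'<j$, $\deg d'\le j$ and $d'(0)=1$. Run this recursion downwards, choosing each step size to cancel a leading term. It reaches $(0,1)$ with nonzero step sizes, provided none of the successive leading coefficients vanishes.

Those coefficients are rational functions of $(b',d')$. None is identically zero, since all are nonzero for an actual $U_j$ with nonzero steps. So the recursion succeeds on a dense set, and there are matrices $U_j$ with $(b_j,d_j)\to(b,d)$.

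Their first columns solve $a_jd_j-\lambda b_jc_j=1$ with $\deg a_j,\deg c_j<j$. This is a square linear system of order $2j$. It is nonsingular at $(b,d)$: since $d$ is coprime to $\lambda b$, the equation $a'd=\lambda bc'$ forces $d\mid c'$, so $c'=a'=0$. Hence $(a_j,c_j)\to(a,c)$. ∎

### B.2 Proof of Theorem 4.1

Let $p=2m$. We treat the three terms of (2) using Lemma B.1. Since (2) is strict, it suffices to bound a limit of attainable matrices $R$.

**The third term.** Let all step sizes tend to zero, so that $U_m\to I$. Lemma B.2 with $P=Q=T_m(\xi)/\tau_m$ gives the limiting factor $\tau_m^{-2}=2/(1+\tau_p)$.

**The second term.** Take $\alpha_t=1/\epsilon$ and $\beta_t=\epsilon$. The pair $(\epsilon x_t,y_t)$ obeys (3) with unit steps. So $d_t$ does not depend on $\epsilon$, and $c_t=O(\epsilon)$. Choose $v$ with $\sum_tv_td_t=T_p(\xi)/\tau_p$. Evaluating at $\lambda=0$ shows that $\sum_tv_t=1$. With $\hat x=x_0$ and $\epsilon\to0$, we get $R\to\operatorname{diag}(1,T_p(\xi)/\tau_p)$. The limiting factor is $(1+\tau_p^{-2})/2$.

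**The first term.** The third term is less than $2$. By enlarging $M$, we may therefore assume $p\ge M_0\kappa\log p$ for a large absolute constant $M_0$. Scale so that $L=1$, and put

$$k=\lfloor m/3\rfloor,\qquad s=p^{-7/k}.$$

All implied constants below are absolute. We have

$$\kappa\le p,\qquad s\ge\max\{\rho,\tfrac12\},\qquad \frac1p\le1-s=O\Big(\frac{\log p}p\Big),\qquad s^k=p^{-7}.$$

Substitute $\xi(\lambda)=(z+z^{-1})/2$. Real polynomials of degree at most $j$ in $\lambda$ correspond to real Laurent polynomials of degree at most $j$ that are invariant under $z\mapsto1/z$. The interval $[\mu^2,1]$ corresponds to $|z|=1$, and $\lambda=0$ corresponds to $z=\rho$.

*Step 1: a sine and a cosine.* Let $g$ be the Taylor polynomial of order $k$ of $g_\infty(z)=(1-s^2z^2)^{-1/2}$. The $j$th Taylor coefficient lies in $[0,s^j]$, and $|g_\infty|\ge2^{-1/2}$ on the closed unit disc. So $g=g_\infty(1+O(p^{-6}))$ there. Define

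$$P_\pm(\lambda)=z^{-m}(1\pm z)g(z)+z^{m}(1\pm z^{-1})g(z^{-1}).$$

Both are polynomials of degree at most $m$ in $\lambda$. For $z=e^{i\phi}$, put $\zeta=e^{i(1/2-m)\phi}g(z)$. Then

$$P_-^2=4|1-z|^2(\operatorname{Im}\zeta)^2,\qquad P_+^2=4|1+z|^2(\operatorname{Re}\zeta)^2.$$

On the unit circle, let $\psi=|1+sz|^{1/2}|1-sz|^{-1/2}$. We have $|g_\infty|^2\psi^{\pm2}=|1\mp sz|^{-2}$ and $|1\mp sz|^2=(1-s)^2+s|1\mp z|^2$. Therefore

$$P_-^2\psi^2+P_+^2\psi^{-2}\le\frac4s\,\frac{|\zeta|^2}{|g_\infty|^2}=\frac4s\big(1+O(p^{-6})\big). \tag{4}$$

*Step 2: normalization.* At $z=\rho$,

$$P_\pm(0)=\rho^{-m}(1\pm\rho)\big[g(\rho)\pm\rho^{2m-1}g(1/\rho)\big].$$

Here $0<\rho^{2m-1}g(1/\rho)\le\rho^{2m-1-k}(k+1)\le p\,s^k=p^{-6}$. Hence

$$P_\pm(0)=\rho^{-m}(1\pm\rho)\,g_\infty(\rho)\big(1+O(p^{-6})\big)>0.$$

Put $P=P_-/P_-(0)$, $Q=P_+/P_+(0)$ and $h=\gamma\psi$, where $\gamma=\sqrt{P_-(0)/P_+(0)}$. Dividing (4) by $P_-(0)P_+(0)$ gives, on $[\mu^2,1]$,

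$$P^2h^2+Q^2h^{-2}\le4\rho^p\,\frac{1-s^2\rho^2}{s(1-\rho^2)}\big(1+O(p^{-6})\big)=4\rho^p\Big(1+O\Big(\frac{\kappa\log p}p\Big)\Big). \tag{5}$$

The last step uses $\frac{1-s^2\rho^2}{1-\rho^2}=1+(1-s^2)\frac{(\kappa-1)^2}{4\kappa}$.

Also $\gamma^2=\kappa^{-1}(1+O(p^{-6}))$ and $\psi^{\pm1}\le\sqrt{2p}$. So $\gamma^{\pm1}=O(\sqrt p)$ and $h^{\pm1}=O(p)$.

*Step 3: approximating $h$ and $1/h$.* On the unit circle, $\psi^{\pm1}=\varphi(\pm sz)\varphi(\pm s/z)$, where

$$\varphi(t)=\Big(\frac{1+t}{1-t}\Big)^{1/4}=\exp\big(\tfrac12\operatorname{artanh}t\big).$$

The Taylor coefficients of $\varphi$ are nonnegative. They are dominated by those of $\exp(\operatorname{artanh}t)=(1+t)(1-t^2)^{-1/2}$, which are at most $1$. So the $j$th Laurent coefficient of $\psi^{\pm1}$ has modulus at most $s^{|j|}/(1-s^2)$, and that of $h^{\pm1}$ is $O(p^2s^{|j|})$.

Truncate the two series to $|j|\le k$. The error on the unit circle is $O(p^3s^k)=O(p^{-4})$. Since $s\ge\rho$, each truncation has value $O(p^3(s/\rho)^k)=O(p^{-4}\rho^{-k})$ at $z=\rho$.

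Correct this value to $1$ by adding a multiple of $T_k(\xi)/\tau_k$. That polynomial is bounded by $2\rho^k\le2p^{-7}$ on the interval, so the correction is $O(p^{-4})$ there. If necessary, also add a tiny multiple of $\lambda^k$. We obtain polynomials $a,\tilde a$ of degree exactly $k$ such that

$$a(0)=\tilde a(0)=1,\qquad a=h\big(1+O(p^{-3})\big),\qquad\tilde a=h^{-1}\big(1+O(p^{-3})\big)\quad\text{on }[\mu^2,1].$$

*Step 4: the step sizes.* Let $\delta=1-a\tilde a$. It vanishes at $0$ and is $O(p^{-3})$ on the interval. Set

$$U=\begin{bmatrix}a&\sigma\delta\\-\delta/\sigma&\tilde a(1+\delta)\end{bmatrix}.$$

Then $\det U=(1-\delta)(1+\delta)+\delta^2=1$. In the notation of Lemma B.3, the polynomials $a,b,c,d$ have degrees $k$, $2k$, $2k-1$ and $3k\le m$. By Lemmas B.2 and B.3, $\operatorname{diag}(P,Q)U$ is a limit of attainable matrices $R$.

Since $h^{\pm1}=O(p)$ and $1/p\le\sigma\le1$, we have $U=\operatorname{diag}(h,h^{-1})(I+O(1/p))$. Now (5) gives

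$$\tfrac12\|\operatorname{diag}(P,Q)U\|_F^2\le2\rho^p\Big(1+O\Big(\frac{\kappa\log p}p\Big)\Big).$$

Finally, $2\rho^p=(1+\rho^{2p})/\tau_p$ and $\rho^{2p}\le p^{-7}$. ∎

### B.3 Reduction of lower bounds to polynomials

Take $w_0=0$. A *reference game* is specified by finitely many real nodes $\sigma_j$, probabilities $\nu_j$ and a block size $\ell\ge2$. It has $A=\bigoplus_j\sigma_jI_\ell$, and either $B=C=0$ or $B=C=\mu I$. Its initial errors $e_x=-x^*$ and $e_y=-y^*$ have orthogonal $j$th blocks, each of squared norm $\nu_j$. Thus $N_0^2=2$.

In a *span run*, each player's queries and output are linear combinations of that player's earlier gradient answers. The coefficients are arbitrary. Every error and every answer then has the form $r_1(A)e_x+r_2(A)e_y$, where the real polynomial *row* $(r_1,r_2)$ is determined by those coefficients. The rows of the two output errors form a matrix $R(\sigma)$, and

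$$N_p^2=\sum_j\nu_j\|R(\sigma_j)\|_F^2.$$

**Simulation.** An arbitrary algorithm can be answered from a reference game as follows. For each player, maintain a linear isometry from the span of the queries and answers so far into the reference space.

- If a query or the output leaves this span, draw a new *seed vector* in the reference space. Match the new orthogonal direction with the normalized component of the seed orthogonal to the current image.
- Evaluate the reference gradient at the matched query. If the answer leaves the current image, match its new direction with a unit vector orthogonal to the current span. Return the matched answer.

At most $4p+2$ seeds are used. Extending the final isometries to orthogonal maps gives a rotated reference game on which the algorithm produces exactly this transcript.

**Lemma B.4.** *Suppose that $\frac12\sum_j\nu_j\|R(\sigma_j)\|_F^2\ge\vartheta$ for all span runs with $2p$ calls. Then every randomized $p$-round algorithm has factor at least $\vartheta$ on the rotated reference games. The same holds with runs and algorithms both restricted to be simultaneous.*

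*Proof.* Take $\ell$ large and rotate the two players' spaces by independent Haar orthogonal matrices. Condition on the algorithm's coins and on both transcripts so far. The rotations are then uniform among those that extend the current isometries. So the run has the same law as the simulation with independent Gaussian seeds and uniformly chosen unit vectors.

Draw all $4p+2$ seeds in advance. Let $\Pi$ be the block diagonal orthogonal projector that removes, in each block, the span of the corresponding blocks of all seeds. It commutes with $A$, $B$ and $C$, and it annihilates the seeds. Applying $\Pi$ to the reference transcript therefore gives a span run with initial errors $\Pi e_x,\Pi e_y$. It does not increase the output error.

In each block, $\Pi$ removes a uniformly random subspace of dimension $4p+2$. Fix $\epsilon>0$. With probability tending to $1$ as $\ell\to\infty$, the Gram matrix of the $j$th blocks of $\Pi e_x,\Pi e_y$ is at least $(1-\epsilon)\nu_jI$ for every $j$. On this event $N_p^2\ge2(1-\epsilon)\vartheta$. So for large $\ell$, some fixed rotation has $\mathbb EN_p^2\ge(1-2\epsilon)\vartheta N_0^2$. ∎

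### B.4 Proof of Theorem 4.2

Consider a span run on a bilinear reference game. Let $W(\sigma)$ be the $(2p+2)\times2$ matrix whose rows are $(1,0)$, $(0,1)$ and the rows of the $2p$ answers, in order. Assign the first row and the $\nabla_x$ answers to player $x$, and the other rows to player $y$.

Each answer row is $\sigma$ times a combination of earlier rows of the other player. Let $J=\operatorname{diag}(1,-1)$. By induction, the rows of $x$ satisfy $r(-\sigma)=r(\sigma)J$, and the rows of $y$ satisfy $r(-\sigma)=-r(\sigma)J$.

**Lemma B.5.** *For every constant $2\times(2p+2)$ matrix $Z$, the polynomial $\det(ZW)$ has degree at most $2p$ in $\sigma$.*

*Proof.* The matrix $W$ consists of the first two columns of $(I-\sigma\Gamma)^{-1}$, for a constant strictly lower triangular $\Gamma$. Let $Y$ be $I-\sigma\Gamma$ with its first two rows replaced by $Z$. Then

$$Y(I-\sigma\Gamma)^{-1}=\begin{bmatrix}ZW&*\\0&I_{2p}\end{bmatrix}.$$

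Since $\det(I-\sigma\Gamma)=1$, we get $\det(ZW)=\det Y$. Two rows of $Y$ are constant, and the other $2p$ have degree at most one. ∎

**Part (a).** Let $\lambda_0<\dots<\lambda_p$ be the extremal points in $[\mu^2,L^2]$, at which $T_p(\xi(\lambda_j))=(-1)^j$. The $j$th Lagrange basis polynomial for these points has sign $(-1)^j$ at $0$. Write its value there as $(-1)^j\tau_p\nu_j$. Interpolating $T_p(\xi)$ shows that $\sum_j\nu_j=1$. Interpolating any polynomial $D$ of degree at most $p$ shows that

$$\sum_j\nu_j|D(\lambda_j)|\ge|D(0)|/\tau_p. \tag{6}$$

Use these probabilities and the nodes $\sigma_j=\sqrt{\lambda_j}$. The output matrix has the form $R=ZW$, with $R(0)=I$ and $R(-\sigma)=JR(\sigma)J$. By Lemma B.5, $\det R$ is a polynomial of degree at most $p$ in $\lambda$. Hence

$$\tfrac12\sum_j\nu_j\|R(\sigma_j)\|_F^2\ge\sum_j\nu_j|\det R(\sigma_j)|\ge1/\tau_p. \tag{7}$$

Lemma B.4 proves (a).

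**Part (b).** We simulate the algorithm and then change the game without changing the transcript.

Take the game of part (a) with $\ell=2$, and call it the main block. Add a spare block on which $A=LI$ and $w^*=0$, so that the dimension is at least $(2p+2)^2+4p+2$. Run the simulation, using unused coordinate vectors of the spare block as seeds. The main components of the transcript form a span run, with matrices $W$ and $R=ZW$.

Let $\mathcal V$ be the space of matrices $\Phi=W^TSW$, where $S$ is constant and symmetric, $S_{11}=S_{22}$, and $S_{jk}=0$ whenever rows $j$ and $k$ belong to different players. It contains $I$ and $R^TR$.

Every $\Phi\in\mathcal V$ satisfies $\Phi(0)=S_{11}I$ and $\Phi(-\sigma)=J\Phi(\sigma)J$. By Lemma B.5, the $2\times2$ minors of $W$ have degree at most $2p$ in $\sigma$. By the Cauchy–Binet formula, $\det\Phi$ is therefore a polynomial of degree at most $2p$ in $\lambda$. Define

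$$\Lambda(\Phi)=\sum_j\nu_j\operatorname{tr}\Phi(\sigma_j)+\tau_p^{-1}\operatorname{tr}\Phi(0).$$

We claim that $\Lambda(\Phi)\ge0$ whenever $\Phi\succeq0$ on $[\mu,L]$. The Markov–Lukács theorem (Szegő, 1975, §1.21) writes any polynomial of degree at most $2p$ that is nonnegative on $[\mu^2,L^2]$ as

$$D^2+(\lambda-\mu^2)(L^2-\lambda)D_1^2,$$

with $D,D_1$ real and $\deg D\le p$. Apply it to $\det\Phi$. On the interval, $\operatorname{tr}\Phi\ge2\sqrt{\det\Phi}\ge2|D|$. At $\lambda=0$ the second summand is nonpositive, so $|D(0)|\ge|S_{11}|$. By (6), $\Lambda(\Phi)\ge2(|S_{11}|+S_{11})/\tau_p\ge0$, as claimed.

Now consider the functionals $\Phi\mapsto v^T\Phi(\sigma)v$ with $\|v\|=1$ and $\sigma\in[\mu,L]$. They form a compact set and all equal $1$ at $I$, so the convex cone they generate is closed. By the claim and the separation theorem, $\Lambda$ lies in this cone. Carathéodory's theorem gives

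$$\Lambda(\Phi)=\sum_{l=1}^{n'}v_l^T\Phi(\sigma_l')v_l,\qquad v_l\in\mathbb R^2,\quad\sigma_l'\in[\mu,L],\quad n'\le(2p+2)^2.$$

Replace the main block by $\operatorname{diag}(\sigma_l')$, with initial errors $((e_x)_l,(e_y)_l)=v_l^T$. Resize the unused part of the spare block to keep the dimension. Repeat the reference run, forming each query and the output from the seeds and earlier answers with the same coefficients as before.

Take two answers of the same player, with rows $r,r'$. The matrix $\Phi=\frac12(r^Tr'+r'^Tr)$ lies in $\mathcal V$ and vanishes at $0$. So the inner product of their main components equals $\Lambda(\Phi)$ in both games. Their spare components are unchanged.

The two reference transcripts are thus isometric, player by player. Hence a rotation of the new game gives the deterministic algorithm the same transcript as before. On that game, (7) gives

$$N_0^2=\Lambda(I)=2+\frac2{\tau_p},\qquad N_p^2\ge\Lambda(R^TR)\ge\frac4{\tau_p}.$$

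The ratio is at least $2/(1+\tau_p)$.

**Part (c).** In a simultaneous span run, the entries of $R$ have degree at most $p$ in $\sigma$. Its diagonal entries are therefore polynomials of degree at most $p/2$ in $\lambda$, equal to $1$ at $0$. Use the nodes and probabilities of (6) for degree $p/2$. By Cauchy–Schwarz, each diagonal entry has mean square at least $\tau_{p/2}^{-2}$. Lemma B.4 and (1) finish the proof. ∎

### B.5 Proof of Theorem 4.3

Scale so that $\mu=1$ and $L=\kappa$, and move $w^*$ to the origin. Put

$$\omega=\sqrt{\kappa^2-1},\qquad\tilde B=(B-I)^{1/2},\qquad\tilde C=(C-I)^{1/2},\qquad K=\begin{bmatrix}-A&-\tilde B\\\tilde C&0\end{bmatrix}.$$

**Lemma B.6.** $\|K\|\le\omega$.

*Proof.* Test $\kappa I-H\succeq0$ on $(\sqrt{\kappa+1}\,x,\pm\sqrt{\kappa-1}\,y)$. Test $\kappa I+H\succeq0$ on $(\sqrt{\kappa-1}\,x,\pm\sqrt{\kappa+1}\,y)$. This gives

$$2\omega|x^TAy|\le(\kappa+1)\,x^T(\kappa I-B)x+(\kappa-1)\,y^T(\kappa I+C)y,$$

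$$2\omega|x^TAy|\le(\kappa-1)\,x^T(\kappa I+B)x+(\kappa+1)\,y^T(\kappa I-C)y.$$

The average of the right sides is $x^T(\kappa^2I-B)x+y^T(\kappa^2I-C)y$. So

$$2\omega|x^TAy|\le\omega^2\|x\|^2-\|\tilde Bx\|^2+\omega^2\|y\|^2-\|\tilde Cy\|^2.$$

For any vectors $x',y'$ we also have

$$2\omega|x^T\tilde Bx'|\le\|\tilde Bx\|^2+\omega^2\|x'\|^2,\qquad2\omega|y'^T\tilde Cy|\le\|\tilde Cy\|^2+\omega^2\|y'\|^2.$$

Add the last three inequalities. For unit vectors $(x,y')$ and $(y,x')$, the sum gives $|\langle(x,y'),K(y,x')\rangle|\le\omega$. ∎

With unit step sizes, alternating GDA reads

$$x_t=-Ay_{t-1}-\tilde B^2x_{t-1},\qquad y_t=A^Tx_t-\tilde C^2y_{t-1}.$$

For $z_t=(y_t,\tilde Bx_t)$, this says

$$Kz_{t-1}=(x_t,\tilde Cy_{t-1}),\qquad z_t=-K^TKz_{t-1}.$$

Also $\|z_0\|^2\le\kappa N_0^2$, because $B\preceq\kappa I$.

Take $u_0=0$, and set $q(\zeta)=\sum_tv_t\zeta^t$ and $r(\zeta)=\sum_{t\ge1}u_t\zeta^{t-1}$. Then $\hat y$ is the first block of $q(-K^TK)z_0$, and $\hat x$ is the first block of $Kr(-K^TK)z_0$. By Lemma B.6,

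$$N_p^2\le\Big(\max_{0\le s\le\omega}q(-s^2)^2+\max_{0\le s\le\omega}s^2r(-s^2)^2\Big)\|z_0\|^2. \tag{8}$$

Define the weights by

$$q(-s^2)=\frac{T_{2p}(s/\omega)}{T_{2p}(i/\omega)},\qquad s\,r(-s^2)=\frac{i\,T_{2p-1}(s/\omega)}{T_{2p-1}(i/\omega)}.$$

Both polynomials are real, and setting $s=i$ gives $q(1)=r(1)=1$. The identity $2T_j(t)^2=1+T_j(2t^2-1)$ gives $2|T_j(i/\omega)|^2=\tau_j+(-1)^j$. So the bracket in (8) is at most

$$\frac2{\tau_{2p}+1}+\frac2{\tau_{2p-1}-1}\le\frac4{\tau_{2p-1}-1}.$$

This proves the first bound.

For the Anderson weights, compare with the common weights given by $r(\zeta)=T_{p-1}(1+2\zeta/\omega^2)/\tau_{p-1}$ and $q(\zeta)=\zeta r(\zeta)$. By (8), these give an error of at most

$$\sqrt{\kappa(\omega^4+\omega^2)}\;N_0/\tau_{p-1}\le\kappa^{5/2}N_0/\tau_{p-1}.$$

The Anderson weights minimize $\|(I-G)\hat w\|$, where $G$ is the iteration matrix, and

$$I-G=\begin{bmatrix}I&0\\A^T&I\end{bmatrix}\begin{bmatrix}B&A\\-A^T&C\end{bmatrix}.$$

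The first factor has condition number at most $(1+\kappa)^2$. The second has norm at most $\kappa$ and symmetric part at least $I$. So $I-G$ has condition number at most $4\kappa^3$, which proves the second bound. ∎

*Proof of Remark 4.3.1.* Let $j$ be the least odd integer with $j\ge\kappa$. Let $\pi(t)=\pm\kappa T_j(t/\kappa)/(jt)$, with the sign chosen so that $\pi(0)=1$. On $[-\kappa,\kappa]$ we have $|\pi(t)|\le1$ and $|t\pi(t)|\le1$.

The point $w'=(x',y')=\pi(H)w_0$ costs $j-1\le\kappa+1$ gradient evaluations, and $\|w'\|,\|Hw'\|\le N_0$. If the cycle starts from $w'$, then

$$\|z_0\|^2\le x'^TBx'+y'^TCy'=\langle(x',-y'),Hw'\rangle\le N_0^2.$$

Use this in (8). ∎

### B.6 Proof of Theorem 4.4

Again let $\mu=1$ and $\omega=\sqrt{\kappa^2-1}$. A reference game with $B=C=I$ and nodes in $[-\omega,\omega]$ belongs to $\mathcal Q(1,\kappa)$.

For a row $r=(r_1,r_2)$, let $\chi(r)=r_1(i)+ir_2(i)$. The initial errors of $x$ and $y$ have $\chi=1$ and $\chi=i$. If the error rows $r,r'$ of a query have these values, then both possible answers, $r+\sigma r'$ and $\sigma r-r'$, have $\chi=0$. By induction, the output rows of a span run have $\chi=1$ and $\chi=i$.

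Each output row thus gives a complex polynomial $q=r_1+ir_2$ of degree at most $2p$. It satisfies $|q(i)|=1$, and $|q(\sigma)|=\|r(\sigma)\|$ for real $\sigma$.

Bernstein's growth inequality states that every complex polynomial $q$ of degree at most $n$ satisfies

$$|q(i)|\le\Big(\frac{1+\sqrt{1+\omega^2}}{\omega}\Big)^n\max_{[-\omega,\omega]}|q|=\rho^{-n/2}\max_{[-\omega,\omega]}|q|.$$

The dual unit ball of this finite-dimensional space is the convex hull of the unimodular multiples of point evaluations. So there are finitely many nodes $\sigma_j\in[-\omega,\omega]$ and numbers $\gamma_j\in\mathbb C$ such that, for all such $q$,

$$q(i)=\sum_j\gamma_jq(\sigma_j),\qquad\sum_j|\gamma_j|\le\rho^{-n/2}.$$

Take $\nu_j$ proportional to $|\gamma_j|$. By Cauchy–Schwarz, $\sum_j\nu_j|q(\sigma_j)|^2\ge\rho^n|q(i)|^2$.

With $n=2p$, this gives $\frac12\sum_j\nu_j\|R(\sigma_j)\|_F^2\ge\rho^{2p}$. In a simultaneous run the rows have degree at most $p$, and $n=p$ gives $\rho^p$. Lemma B.4 completes the proof. ∎
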